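# A GREEDY PROOF OF THE KUHN-TUCKER MULTIPLIER RULE

Claude

*Autonomous unpublished manuscript*

## Introduction

At a minimum subject to differentiable inequality constraints, the objective has a non-negative derivative in every direction in which all the active constraints have negative derivatives. Suppose that such a direction exists. Start with the multipliers at zero and raise them one after another, each as far as possible while the derivative of the Lagrangian stays non-negative in these directions. We show that after a single pass this derivative vanishes. This proves the rule of Karush [1] and Kuhn-Tucker [2] in the form which is the main result of Beltrami [3, Theorem 4]. The proof uses only the definition of the derivative and the existence of greatest lower bounds, and it gives a formula for each multiplier.

Section 2 contains the greedy argument, and section 3 deduces the rule from it. The proof of the main theorem is then complete, and the remaining sections treat the companion results of [3]. Section 4 admits $C^1$ equality constraints whose Jacobian has constant rank. Section 5 covers strictly feasible convex constraints, independent gradients and linear constraints, and shows that two further extensions suggested in [3] cannot hold.

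Several short proofs of the rule are known. The penalty proofs of Beltrami [3] and McShane [4] (see also Haeser-Santos [5]) solve a sequence of auxiliary problems, show that the solutions converge, and extract convergent multipliers. The proofs of Brezhneva-Tret'yakov-Wright [6] and May [7] assume independent gradients, and so give a weaker theorem. Others pass through Farkas' lemma [8], [9], for which there is a short algebraic induction with a case distinction and a transformation of the data at each step [10].

The simplest earlier proof known to us is that of Evtushenko-Tret'yakov [11]. It needs the existence of a point of least norm in the convex hull of the gradients, which rests on compactness, and then the projection inequality at that point. The result is the Fritz John rule, so a third step is needed to show that the multiplier of the objective is not zero. Lemma 1 below replaces all three steps. It uses no compactness, norm or projection, and it has no cases.

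The opening observation on feasible directions is classical and is shared with [9] and [11]. Subtracting the largest admissible multiple of a generator is also an old device: Weyl [12] uses it to reach a face of a polyhedral cone, and then argues by induction on dimension. A similar choice of a constant by an infimum occurs in the proof of the Hahn-Banach theorem. The step we have not seen elsewhere is the last one in Lemma 1, where approximate minimizers of the successive ratios are added together. It lets us work on one fixed cone, with no faces and no induction on dimension.

## 2. A Greedy Argument

We wish to minimize a real function $f$ on an open subset of Euclidean space $E^n$, subject to $g_j\le 0$ for $1\le j\le m$. Let $x^o$ be a local constrained minimum, and number the constraints so that the active ones, those vanishing at $x^o$, are $g_1,\dots,g_\ell$. In the following lemma $a$ and $b_j$ stand for the derivatives of $f$ and $g_j$ at $x^o$. When $\ell=0$, the set $C$ is the whole space.

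**Lemma 1** Let $a,b_1,\dots,b_\ell$ be linear forms on a real vector space $V$. Suppose that the cone
$$C=\{v\in V \mid b_j(v)<0 \text{ for all } j\}$$
is non-empty and that $a\ge0$ on $C$. Then $a+\sum_j\lambda_jb_j=0$ for some $\lambda_j\ge0$.

**Proof** Put $L_0=a$ and, for $j=1,\dots,\ell$ in turn,
$$\lambda_j=\inf_{v\in C}\frac{L_{j-1}(v)}{|b_j(v)|},\qquad L_j=L_{j-1}+\lambda_jb_j. \tag{1}$$
Since $C$ is non-empty and $b_j=-|b_j|$ there, each step gives $0\le\lambda_j<\infty$, with $0\le L_j\le L_{j-1}$ on $C$ and $\inf_C L_j/|b_j|=0$. The last form $L=L_\ell$ therefore satisfies
$$L\ge0 \text{ on } C,\qquad \inf_C L/|b_j|=0\ \text{ for every } j. \tag{2}$$

Let $w\in V$ and $\varepsilon>0$. By (2) and scaling, choose $v_j\in C$ with $b_j(v_j)=-1-|b_j(w)|$ and $L(v_j)<\varepsilon$. Each $b_j$ is negative at $w+v_j$ and at every $v_i$, so $w+v_1+\dots+v_\ell\in C$. Hence $0\le L(w)+\ell\varepsilon$. As $\varepsilon$ is arbitrary, $L(w)\ge0$. The same holds for $-w$, so $L=0$. ∎

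## 3. The Kuhn-Tucker Rule

Let $G$ be the $n$ by $\ell$ matrix whose columns are the gradients of the active constraints. The next statement is Theorem 4 of [3], with its $C^1$ hypothesis relaxed to differentiability at $x^o$. This relaxation is known; see [9].

**Theorem 1** Let $f$ and the $g_j$ be differentiable at a local minimum $x^o$ of $f$ subject to $g_j\le0$. Make the regularity assumption that some $h\in E^n$ satisfies $(\nabla g_j(x^o),h)<0$ for all $j\le\ell$. Then there are multipliers $\lambda_j\ge0$ such that
$$\nabla f(x^o)=-\sum_{j\le\ell}\lambda_j\nabla g_j(x^o). \tag{3}$$
They are unique if $G(x^o)$ has the maximal rank $\ell$.

**Proof** Take $V=E^n$ and
$$a(v)=(\nabla f(x^o),v),\qquad b_j(v)=(\nabla g_j(x^o),v)\quad (j\le \ell). \tag{4}$$
The cone $C$ contains $h$. If $v\in C$, then $x^o+tv$ is feasible for small $t>0$: the active constraints have the values $tb_j(v)+o(t)<0$, and the others stay negative by continuity. Thus $f(x^o+tv)\ge f(x^o)$ for small $t>0$, and so $a(v)\ge0$. Lemma 1 now gives (3). Two multiplier vectors differ by an element of the kernel of $G(x^o)$, which is trivial when the rank is $\ell$. ∎

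As an illustration, minimize $f(x,y)=y$ subject to
$$x-y\le0,\qquad -x-y\le0,\qquad x^2-y\le0.$$
The minimum is at the origin, where all three constraints are active and their gradients are dependent. Here $C=\{(p,q)\mid q>|p|\}$. Formula (1) gives $\lambda_1=\inf_C q/(q-p)=1/2$, so that $L_1=(p+q)/2$. Next $\lambda_2=1/2$ and $L_2=0$, and finally $\lambda_3=0$. Treating the third constraint first would give the multipliers $(0,0,1)$ instead.

In general (1) selects the lexicographically greatest multiplier vector. Indeed, let $\mu\ge0$ satisfy (3) and agree with $\lambda$ before the index $j$. Then $L_{j-1}=\sum_{i\ge j}\mu_i|b_i|\ge\mu_j|b_j|$ on $C$, whence $\lambda_j\ge\mu_j$.

## 4. Lagrange Multipliers

We now add equality constraints $e_1=\dots=e_s=0$, and let $x^o$ be a local minimum for the enlarged problem. We keep the notation (4). Let $H(x)$ be the matrix with columns $\nabla e_i(x)$, and let $T$ be the subspace orthogonal to the columns of $H(x^o)$.

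The greedy argument applies unchanged on $T$. A ray in a direction of $T$ need not be feasible, however, so we replace it by the classical Euler polygon of a projected vector field.

**Lemma 2** Let $f,g_j,e_i$ be $C^1$ near $x^o$, and let $H$ have constant rank near $x^o$. If $v\in T$ and $b_j(v)<0$ for all $j\le\ell$, then $a(v)\ge0$.

**Proof** Suppose $a(v)<0$. Select columns of $H$ which form a basis of its range at $x^o$, and call the resulting submatrix $A(x)$. Near $x^o$ these columns remain independent, so by the rank hypothesis they span the range of $H(x)$. The field
$$w(x)=v-A(x)\big(A(x)^{\mathsf T}A(x)\big)^{-1}A(x)^{\mathsf T}v$$
is therefore continuous and orthogonal to every $\nabla e_i(x)$, and $w(x^o)=v$. If the rank is zero, take $w\equiv v$.

Choose a closed ball $B$ of radius $\rho>0$ about $x^o$ on which all this holds, on which the inactive constraints are negative, and in which $x^o$ minimizes $f$ among feasible points. By continuity we may take $B$ so small that, for some $\delta>0$,
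$$(\nabla\varphi(y),w(x))\le-\delta\qquad\text{for } x,y\in B \text{ and } \varphi=f,g_1,\dots,g_\ell. \tag{5}$$

Fix $\tau>0$ with $\tau\|w\|\le\rho$ on $B$. Starting at $x^o$, take $N$ steps of the form $x\mapsto x'=x+(\tau/N)w(x)$, and call the end point $z_N$. Each step has length at most $\rho/N$, so the polygon stays in $B$. By (5) and the mean value theorem,
$$\varphi(z_N)\le\varphi(x^o)-\delta\tau\qquad\text{for }\varphi=f,g_1,\dots,g_\ell.$$
Since $x'-x$ is orthogonal to $\nabla e_i(x)$, one step changes $e_i$ by $(\nabla e_i(y)-\nabla e_i(x),\,x'-x)$ for some $y$ between $x$ and $x'$. Hence $|e_i(z_N)|\le\rho\,\omega(\rho/N)\to0$, where $\omega$ is a common modulus of continuity for the $\nabla e_i$ on $B$.

A cluster point $z\in B$ of the $z_N$ is thus feasible and has $f(z)\le f(x^o)-\delta\tau$, a contradiction. ∎

**Theorem 2** Let $f,g_j,e_i$ be $C^1$ near the local constrained minimum $x^o$, and let $H$ have constant rank near $x^o$. Suppose that some $h\in T$ satisfies $(\nabla g_j(x^o),h)<0$ for all $j\le\ell$. Then there are $\lambda_j\ge0$ and real $\mu_i$ with
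$$\nabla f(x^o)+\sum_{j\le\ell}\lambda_j\nabla g_j(x^o)+\sum_{i\le s}\mu_i\nabla e_i(x^o)=0. \tag{6}$$

**Proof** By Lemma 2 we may apply Lemma 1 with $V=T$. The resulting vector $\nabla f(x^o)+\sum\lambda_j\nabla g_j(x^o)$ is orthogonal to $T$, so it lies in the span of the $\nabla e_i(x^o)$. ∎

When there are no inequalities, $h=0$ will do, and we recover the constant rank Lagrange rule of [3, Theorem 2]. When $H(x^o)$ has rank $s$, we obtain the rule of Mangasarian-Fromovitz [13].

## 5. The Regularity Assumption

The three familiar cases discussed in [3] follow from what has been proved.

**Theorem 3** Let $f,g_j,e_i$ be $C^1$ near the local constrained minimum $x^o$. Then (6) holds with $\lambda_j\ge0$ in each of these cases.

(a) There are no equalities, and the active $g_j$ are convex on a convex neighborhood of $x^o$ containing a point $x$ at which they are all negative.

(b) The gradients of the equalities and the active inequalities are linearly independent at $x^o$. The multipliers are then unique.

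(c) All the constraints are linear, that is, affine.

**Proof** In case (a), convexity gives $b_j(x-x^o)\le g_j(x)<0$, so Theorem 1 applies with $h=x-x^o$.

In case (b), $H$ has rank $s$ near $x^o$, and the linear system $(\nabla e_i(x^o),h)=0$, $b_j(h)=-1$ is solvable. Theorem 2 applies, and independence gives uniqueness.

In case (c), write each equality as two inequalities. If $b_j(v)\le0$ for all active $j$, then $x^o+tv$ is feasible for small $t>0$, so $a(v)\ge0$. It remains to show that this implication forces $a+\sum\lambda_jb_j=0$ for some $\lambda_j\ge0$. That is Farkas' lemma, which we deduce from Lemma 1, on any real vector space, by induction on $\ell$.

If $C$ is non-empty, as it is for $\ell=0$, Lemma 1 applies directly. Otherwise let $k$ be the first index such that $b_1,\dots,b_k$ cannot all be negative at once. Lemma 1, applied to $b_1,\dots,b_{k-1}$ with $b_k$ in place of $a$, expresses $-b_k$ as a non-negative combination of $b_1,\dots,b_{k-1}$. Thus every real multiple of $b_k$ is a non-negative combination of the $b_j$. By the induction hypothesis on the kernel of $b_k$, some form $a+\sum_{j\ne k}\lambda_jb_j$ with $\lambda_j\ge0$ vanishes on that kernel. Adding a suitable real multiple of $b_k$ makes it zero, which completes the induction. ∎

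The report [3] suggests two further extensions, and neither is valid as it stands.

The first, in the remark after its Theorem 4, treats equalities by imposing the strict regularity inequality on them as well. If this is imposed on both $e_i$ and $-e_i$, it can never hold. If it is imposed on the $e_i$ alone, it is insufficient. To see this, minimize $x$ in $E^3$ subject to $y=0$ and $y-x^2=0$. The origin is a minimum and both constraint gradients there equal $(0,1,0)$, so $h=(0,-1,0)$ meets the condition. But $\nabla f=(1,0,0)$ is not in their span.

The second, in the latter half of its Theorem 5, asks only that the matrix of all active gradients have constant rank. This is known to be insufficient [14]. For an example, minimize $y$ in $E^2$ subject to
$$x\le0,\qquad y^2-x\le0,\qquad y\le0.$$
Only the origin is feasible, and the gradients $(1,0)$, $(-1,2y)$, $(0,1)$ have rank two everywhere. Yet the second component of (3) reads $1=-\lambda_3$. The same happens if the first constraint is replaced by $x=0$. This is why Theorem 2 places the rank condition on the equalities and the strict condition on the inequalities.

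To sum up, for inequality constraints satisfying the regularity assumption, the multipliers are the $\ell$ successive infima (1). To verify the rule one evaluates the remaining form at $w+v_1+\dots+v_\ell$.
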